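# On the Exact Sample Size for High Dimensional Two-Sample Testing with Unordered, Randomly Thinned Hidden Markov Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations are needed to distinguish two $d$-dimensional distributions that may differ only in higher-order dependence, when the order of the variables is unknown. The coordinates come from any two distinct stationary hidden Markov sequences whose hidden transition densities are bounded away from zero and infinity. The two sample sizes are proportional, and a random fraction of the variables, which may tend to zero slowly, is not recorded. We show that the critical total sample size is $c^*\log d$ and give a variational formula for $c^*$. This constant is always finite, and it is positive exactly when all univariate and bivariate marginals agree. Below the threshold, no valid two-sample test that ignores the order of the variables has limiting power above its level, even if it knows both distributions. Above the threshold, a single ball divergence test with a learned dissimilarity is consistent without knowing either distribution. Random deletion is needed only for the lower bound. Dependence shared by the two populations can reduce $c^*$ by an arbitrarily large factor.

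## 1 Introduction

Let $\mathbf X_1,\dots,\mathbf X_n\sim F$ and $\mathbf Y_1,\dots,\mathbf Y_m\sim G$ be independent observations on $d$ variables, and let $N=n+m$. We want to test $H_0:F=G$ when $d$ is much larger than $N$. Following Hall et al. (2005), work on high dimension, low sample size (HDLSS) data usually assumes that the variables are weakly dependent in some ordering, which need not be known.

Banerjee and Ghosh (2022) studied tests based on the ball divergence of Pan et al. (2018) in this setting. With the generalized distances of Sarkar and Ghosh (2018), their tests are consistent at fixed sample sizes when the univariate marginals differ on average. Ghosh et al. (2026) obtained results of the same kind for tests based on derangements. Differences in dependence are harder to detect. In Example 11 of Banerjee and Ghosh (2022), only the correlations differ, and none of the tests they tried did well at small sample sizes.

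Zhu and Shao (2021) proved that energy and kernel tests can be inconsistent when univariate marginals agree, and powerless when bivariate marginals agree. Yan and Zhang (2023) related the moments that kernel tests detect to polynomial growth rates of $N$. Distances built from blocks of variables can detect more (Sarkar et al., 2020; Chakraborty and Zhang, 2021), but suitable blocks must first be found. These results concern particular statistics. They do not say how many observations the problem itself requires.

In this article, we find that number, including its leading constant, for every pair of distinct stationary hidden Markov sequences with hidden transition densities bounded above and below. We assume that the sample sizes are proportional and that the order of the variables is unknown. For the lower bound, we also assume that some variables are deleted at random; a fraction $1/\log d$ is enough.

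The closest information-theoretic work concerns data whose labels have been lost. Bai and Hsing (2005) and Jiao et al. (2025) test independent hidden pairs against complete independence. Han and Niles-Weed (2024) compare a shuffled product measure with an i.i.d. sample. Villani and Yang (2026) study planted matchings in hypergraphs with independent edge weights. Wang and Hu (2026) study the recovery of a matching across several views, where partitions and Rényi divergences also appear.

Our problem differs from these in two ways. The variables do not fall into independent groups of bounded size, so interactions of all orders compete. Also, both hypotheses may contain strong and easily detected dependence, which rules out a comparison with a product measure. We handle this by using shared fragments of the sequences to smooth out the fragments on which the populations differ.

Section 2 constructs the test. Section 3 defines $c^*$ and gives the consistency result, and Section 4 gives the matching lower bound. Section 5 contains examples, and Section 6 some open questions. All proofs are in the Appendix.

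## 2 The proposed test based on a learned dissimilarity

Let $\rho$ be a measurable real function of two observations. Given $h\ge3$ observations from each population, the ball statistic of Banerjee and Ghosh (2022) is $T^\rho=V_1+V_2$, where
$$
V_1=\frac1{h(h-1)}\sum_{i\ne i'}\Big\{\frac1{h-2}\sum_{l\ne i,i'}\mathbb 1[\rho(\mathbf X_l,\mathbf X_i)\le\rho(\mathbf X_{i'},\mathbf X_i)]-\frac1h\sum_{l}\mathbb 1[\rho(\mathbf Y_l,\mathbf X_i)\le\rho(\mathbf X_{i'},\mathbf X_i)]\Big\}^2,
$$
and $V_2$ is obtained by interchanging the samples. Only comparisons enter, so $\rho$ need not be a metric.

We learn $\rho$ from the remaining observations. Write $\kappa(x,y)=\exp(-\|x-y\|^2/2)$, and let $\mathbf q$ range over ordered $j$-tuples of distinct variables. For integers $j,k\ge1$, we proceed as follows.

- **Split the samples.** From each sample, reserve $h=\max\{3,\lceil\sqrt{\min(n,m)}\rceil\}$ test observations. For each nonempty proper subset $B$ of $\{1,\dots,j\}$, reserve four auxiliary observations from each sample. The rest are training observations. Skip $j$ if there are too few observations.

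- **Select tuples.** Divide $\mathbb R$ into intervals at the points of $2^{-k}\mathbb Z\cap[-k,k]$. On a tuple $\mathbf q$, the first $n_1$ training $\mathbf X$'s and the first $m_1$ training $\mathbf Y$'s give two $j$-way contingency tables. Let $\mathcal T_{j,k}$ be the set of all possible pairs of tables, over all available $n_1,m_1\ge0$. For $t\in\mathcal T_{j,k}$, let $w_t(\mathbf q)$ be the indicator that $\mathbf q$ produces $t$ when $n_1,m_1$ are the totals of $t$.

- **Measure dependence within tuples.** For observations $z_1,\dots,z_4$ and a set $A$ of variables, put
$$\Delta(A)=\kappa(z_1^A,z_3^A)-\kappa(z_1^A,z_4^A)-\kappa(z_2^A,z_3^A)+\kappa(z_2^A,z_4^A).$$
Compute $\Delta(\mathbf q_B)\Delta(\mathbf q_{B^c})$ from the four $\mathbf X$'s reserved for $B$, and again from the four $\mathbf Y$'s. Call the sum $H_B(\mathbf q)$. Each summand is unbiased for four times the Hilbert–Schmidt dependence measure of Gretton et al. (2005).

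- **Form the dissimilarity**
$$\rho_t(x,y)=\sum_{\mathbf q}w_t(\mathbf q)\Big\{\prod_BH_B(\mathbf q)\Big\}\{1-\kappa(x^{\mathbf q},y^{\mathbf q})\}.$$

We compute $T^{\rho_t}$ from the test observations. We reject $H_0$ if, for some $j,k$ and $t\in\mathcal T_{j,k}$,
$$
T^{\rho_t}>\frac2h+10\sqrt{\frac{\log(2^{j+k}|\mathcal T_{j,k}|/\alpha)}{h}}. \tag{1}
$$
Since $T^\rho\le2$, only finitely many pairs $(j,k)$ matter. For $j=1$ and empty tables, $\rho_t$ is a multiple of the distance in the BD-exp test of Banerjee and Ghosh (2022).

Call a test *symmetric* if it is unchanged when the variables are permuted in the same way in all observations. Say that it has *level $\alpha$* if it rejects with probability at most $\alpha$ whenever the two samples have a common distribution, whatever that distribution is.

**Lemma 2.1.** *The test (1) is symmetric and has level $\alpha$ for all $n$, $m$ and $d$.*

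## 3 Behavior of the proposed test when the sample sizes are of order $\log d$

We work under the following assumptions.

**(A1)** $F$ and $G$ are distinct laws of stationary real sequences. Each sequence has the form $\chi(Z_q)$, $q\in\mathbb Z$, where $\chi$ is measurable and $(Z_q)$ is a stationary Markov chain of finite order on a Polish space. The transition density of this chain, with respect to some probability measure, is bounded away from $0$ and $\infty$.

**(A2)** Each of the coordinates $1,\dots,d$ is recorded with probability $r=r_d$, independently of everything else. The recorded set is the same for all observations. As $d\to\infty$, $n/N\to\lambda\in(0,1)$.

The chain and the map $\chi$ may differ between $F$ and $G$. Since emission noise can be included in $Z_q$, (A1) covers every finite-state hidden Markov model with positive transition probabilities and arbitrary emission laws. No moments are required.

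### 3.1 The critical constant

If the univariate marginals of $F$ and $G$ differ, put $c^*=0$. Otherwise, denote the common marginal by $\mu$.

A *pattern* $b$ of size $j$ is a partition of $\{1,\dots,j\}$ into clusters, together with an integer position for each index. Positions within a cluster are distinct. Take one independent copy of the $F$-sequence for each cluster, and read it at the positions of that cluster. This gives a law $F_b$ on $\mathbb R^j$, and $G_b$ is defined in the same way.

Let $|b|$ be the number of clusters. We call $b$ *connected* if $|b|=1$, and *neutral* if $F_b=G_b$. A finite subset of $\mathbb Z$ is regarded as a connected pattern.

For $c>0$ and a pair $\tau=(\tau_1,\tau_2)$ of laws on $\mathbb R^j$, define
$$
D(\tau\|b)=\lambda\,\mathrm{KL}(\tau_1\|F_b)+(1-\lambda)\,\mathrm{KL}(\tau_2\|G_b),\qquad s_b(\tau)=|b|-cD(\tau\|b),
$$
where KL is the Kullback–Leibler divergence. Let $\bar s(\tau)$ be the supremum of $s_b(\tau)$ over neutral patterns of size $j$. A *witness at $c$* is a connected, non-neutral pattern $a$, of any size, together with a pair $\tau$ such that
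$$
s_a(\tau)>0\qquad\text{and}\qquad 2s_a(\tau)>\bar s(\tau). \tag{2}
$$
The critical constant is
$$
c^*=c^*(F,G,\lambda)=\inf\{c>0:\text{ there is a witness at }c\}. \tag{3}
$$

To interpret (2), take $N=c\log d$. The expected number of tuples that are arranged like $b$, and whose two empirical distributions are near $\tau$, is then about $d^{s_b(\tau)}$. So (2) asks that informative tuples of this kind exist, and that their number exceed the square root of the number of neutral tuples resembling them. The same two requirements govern sparse mixture detection (Ingster, 1997; Cai and Wu, 2014).

Let $I_F$ be the mutual information between one coordinate of the $F$-sequence and its whole past. Define $I_G$ likewise, and put $I=\lambda I_F+(1-\lambda)I_G$.

**Proposition 3.1.** *Assume (A1), and suppose that the univariate marginals agree.*

*(a) $c^*>0$ if and only if all bivariate marginals of $F$ and $G$ agree.*

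*(b) $0<I<\infty$ and $c^*\le1/I$.*

### 3.2 Consistency above the threshold

The test (1) uses no information about $F$, $G$ or the size of a witness. It nevertheless succeeds at every sample size above the threshold.

**Theorem 3.1.** *Assume (A1) and (A2) with $r=d^{-o(1)}$, where $r=1$ is allowed. If $\liminf N/\log d>c^*$, the power of the test (1) converges to one.*

## 4 Optimality of the proposed test

Our main result shows that no symmetric test can work with a smaller constant.

**Theorem 4.1.** *Assume (A1) and (A2) with $r(1-r)=d^{-o(1)}$. If $\limsup N/\log d<c^*$, every sequence of symmetric level $\alpha$ tests $\phi_d$ satisfies*
$$\limsup_{d\to\infty}\mathbb E_{F,G}\,\phi_d\le\alpha .$$
*The tests may depend on $F$, $G$, $d$ and $r$.*

The condition on $r$ holds for any fixed $r\in(0,1)$, and also for $r=1-1/\log d$. In all these cases, the best limiting power changes from $\alpha$ to $1$ at $N=c^*\log d$, and $c^*$ does not depend on $r$.

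**Remark 1.** Averaging any level $\alpha$ test over the orderings of the variables gives a symmetric level $\alpha$ test. Hence Theorem 4.1 applies to all level $\alpha$ tests when the recorded variables are listed in uniformly random order.

**Remark 2.** The proof cuts the sequences into independent segments at some of the deleted stretches, using the splitting technique of Nummelin (1978). It then changes the population labels of the observations one segment at a time. Neutral terms cancel exactly, however strong the dependence they describe. The other terms are small after convolution with neutral fragments taken from other segments. Smoothing by convolution powers is classical (see Roos, 2010). Here the smoothing fragments depend on the region of the sample space, and this choice gives the exact constant.

## 5 Some examples

The formula simplifies when one population has independent coordinates.

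**Proposition 5.1.** *Assume (A1). Suppose that $F$ has i.i.d. coordinates and $G$ has the same marginal $\mu$. Let $g_A$ be the density of $G_A$ with respect to $\mu^{\otimes|A|}$. Then*
$$
c^*=\frac1{1-\lambda}\,\inf_A\ \max_{0<\theta\le1}\ \frac{(|A|-1)\theta-1}{\log\int g_A^{1+\theta}\,d\mu^{\otimes|A|}},
$$
*where $A$ ranges over the finite subsets of $\mathbb Z$ with $G_A\ne\mu^{\otimes|A|}$.*

**Example 1.** Let $F$ have i.i.d. uniform coordinates on $[0,1)$. Under $G$, let
$$Y^{(q)}=Y^{(q-1)}+Y^{(q-2)}+\xi_q \pmod 1,$$
where the $\xi_q$ are i.i.d. with a nonuniform density $u$ bounded away from $0$ and $\infty$. Both populations have pairwise independent uniform coordinates, and
$$
c^*=\frac1{1-\lambda}\max_{1/2\le\theta\le1}\frac{2\theta-1}{\log\int_0^1u^{1+\theta}}. \tag{4}
$$
This constant tends to infinity as $u\to1$ uniformly.

**Example 2.** Take a stationary Markov chain on a finite set of integers, with positive transition probabilities and mutual information $I_0>0$ between consecutive states. Add an independent copy of this chain to every observation in Example 1. The integer parts have the same law in both populations and do not affect the likelihood ratio of $G$ to $F$. Yet $I\ge I_0$, so Proposition 3.1 gives $0<c^*\le1/I_0$, however close $u$ is to $1$. The shared dependence helps because it indicates which variables are neighbours.

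## 6 Concluding remarks

Under (A1) and (A2), with random deletion as in Theorem 4.1, the sample size needed by symmetric tests is $c^*\log d$ to first order, and one ball divergence test attains it for all pairs of distributions.

We have not proved the lower bound for $r=1$, where our source of independent fragments disappears. Assumption (A1) also excludes chains with unbounded density ratios, such as Gaussian autoregressions. Finally, the results are asymptotic, and the test examines about $d^j$ tuples at order $j$. It would be useful to know whether a much faster test can attain $c^*$.

## Appendix: Proofs and mathematical details

**Preliminaries.** Let $k_0$ bound the orders of the two hidden chains. For either chain, the last $k_0$ states form a first-order chain, with kernel $K$ and stationary law $\pi$. The density of $K^{k_0}$ with respect to $\pi$ is bounded away from $0$ and $\infty$. By Doeblin's theorem, the density of $K^\ell$ therefore tends to $1$ uniformly and geometrically. Also, only the first $k_0$ transition factors of the future depend on the past.

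Hence there is a finite nonincreasing function $\psi(\ell)\le Ce^{-\ell/C}$, common to both sequences, with the following property.

**(M)** For $\ell\ge1$, the joint law of the coordinates $q\le0$ and the coordinates $q\ge\ell$ has a density in $[e^{-\psi(\ell)},e^{\psi(\ell)}]$ with respect to the product of their laws. For $\ell\ge k_0$, $K^\ell(z,\cdot)\ge e^{-\psi(\ell)}\pi$.

Put $\psi_1=\psi(1)$. Unless stated otherwise, the marginals are equal to $\mu$. Let $f_b,g_b$ be the densities of $F_b,G_b$ with respect to $\mu^{\otimes j}$. Let $o$ be the neutral pattern with $j$ singleton clusters, and write $D(a\|b)$ for $D((F_a,G_a)\|b)$. Property (M) and the chain rule give three facts.

- **(P1)** $|\log f_b|$ and $|\log g_b|$ are at most $(j-1)\psi_1$.
- **(P2)** Call a pattern *$\ell$-short* if neighbouring positions in each cluster differ by less than $\ell$. Up to translation of clusters, there are finitely many such patterns of size $j$. Splitting the clusters of $b$ at all larger gaps gives an $\ell$-short pattern. This does not decrease $|b|$, preserves neutrality, and changes each log density by at most $j\psi(\ell)$.
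- **(P3)** $D(b\|o)\le(j-|b|)I$.

By (P1), we need only consider pairs $\tau$ with $D(\tau\|o)<\infty$.

**Proof of Lemma 2.1.** Symmetry is clear. Condition on all observations other than the test observations. Under $H_0$, given the centre and radius of a ball, the expression in braces in $V_1$ has mean zero and variance at most $\frac14(\frac1{h-2}+\frac1h)\le\frac1h$. Thus $\mathbb ET^{\rho_t}\le2/h$.

Changing one of the $2h$ test observations changes $T^{\rho_t}$ by at most $4/h+2/(h-2)\le10/h$. McDiarmid's inequality gives $\mathbb P(T^{\rho_t}>2/h+10\sqrt{x/h})\le e^{-x}$. A union bound over $t$, $j$ and $k$ finishes the proof. ∎

**Proof of Proposition 3.1.** (a) Suppose that a connected pattern $a$ of size two is non-neutral, and take $\tau=(F_a,G_a)$. Then $s_a=1$, $s_b\le1$ for connected $b$, and $s_o<2$. This is a witness at every $c>0$.

If all bivariate marginals agree, any witness has size $j\ge3$. The inequality $2s_a>s_o$ and (P1) then give
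$$j-2<c\{D(\tau\|o)-2D(\tau\|a)\}\le c(j-1)\psi_1 .$$
Hence $c^*\ge1/(2\psi_1)$.

(b) We have $I\le\psi_1$ by (M). If $I=0$, both sequences are i.i.d. with law $\mu$, contrary to $F\ne G$.

Fix $c>1/I$. We use an optimal partition, as in the information clustering of Chan et al. (2016). For a finite $B\subset\mathbb Z$, let $t(B)=D(B\|o)$ and $\varphi(B)=ct(B)-|B|+1$. Write $[j]=\{1,\dots,j\}$. By (M), the sequence $t([j])+\psi_1$ is subadditive. Since $t([j])/j\to I$, it follows that $t([j])\ge jI-\psi_1$.

Choose a partition $B_1,\dots,B_k$ of $[j]$ that maximizes $\sum_i\varphi(B_i)$. By (P3),
$$(cI-1)(j-k)\ge\sum_i\varphi(B_i)\ge\varphi([j])\ge(cI-1)j-c\psi_1 .$$
So $k$ stays bounded as $j\to\infty$. The middle inequality also gives $c\{t([j])-\sum_it(B_i)\}\le k-1$.

Suppose that all the $B_i$ are neutral for infinitely many $j$. For these $j$, put $R_j=\bigotimes_iF_{B_i}=\bigotimes_iG_{B_i}$. The last bound shows that $\mathrm{KL}(F_{[j]}\|R_j)$ and $\mathrm{KL}(G_{[j]}\|R_j)$ are bounded. Hence events whose $R_j$-probability tends to zero also have vanishing probability under $F$ and $G$.

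Take a bounded function of finitely many coordinates that has different means under $F$ and $G$, and average it over its translates within $[j]$. Under $R_j$, the coordinates are read from $k$ independent sequences satisfying (M), so this average has variance $O(1/j)$. It therefore concentrates around its $R_j$-mean under both $F$ and $G$. This contradicts the ergodic theorem.

Thus, for some $j$, some part $a=B_i$ is non-neutral. Let $b$ be any pattern of the same size. Its clusters divide $a$ into sets $A_1,\dots,A_{|b|}$. Among product measures, the product of the marginals minimizes the divergence. This fact and the maximality of the partition give
$$cD(a\|b)\ge c\Big\{t(a)-\sum_lt(A_l)\Big\}\ge|b|-1 .$$
With $\tau=(F_a,G_a)$, we get $s_a=1$ and $\bar s\le1$. This is a witness at $c$. ∎

The next lemma shows that non-neutral patterns need not be included in the background in (2).

**Lemma A.1.** *If there is a witness at $c$, there is one with $\sup_bs_b(\tau)<2s_a(\tau)$, where $b$ ranges over all patterns of the same size $j$. For this witness, there is no nonempty proper $B\subset[j]$ such that both $F_a$ and $G_a$ factorize over $B$ and $B^c$.*

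**Proof.** Take a witness $(a,\tau)$ of smallest size $j$. Let $B$ be a nonempty proper subset of $[j]$, and let $\tau_B$ be the pair of marginals of $\tau$ on $B$. By minimality, every connected non-neutral pattern $\beta$ on $B$ satisfies
$$s_\beta(\tau_B)\le\max\{0,\bar s(\tau_B)/2\}.$$
The restriction of $a$ to $B$ satisfies $s_{a|B}(\tau_B)\ge s_a(\tau)>0$. Whether or not this restriction is neutral, it follows that $\bar s(\tau_B)>0$. Therefore $s_\beta(\tau_B)\le\bar s(\tau_B)$ for every connected $\beta$ on $B$.

Suppose that $b$ is formed by placing independent patterns $b_i$ on the parts $B_i$ of a partition of $[j]$. Then $s_b(\tau)-\sum_is_{b_i}(\tau_{B_i})$ depends only on $\tau$ and the partition. Replacing each cluster by a nearly optimal neutral pattern shows that $s_b(\tau)\le\bar s(\tau)$ whenever $|b|\ge2$.

It remains to treat connected non-neutral patterns. Replace $a$ by one whose value of $s_a(\tau)$ is no smaller and exceeds half the supremum over such patterns. This proves the first claim.

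If both laws factorized over $B$ and $B^c$, splitting $a$ there would give a pattern with $s_b=s_a+1\ge2s_a$, a contradiction. ∎

**Proof of Theorem 3.1.** Choose $c<\liminf N/\log d$ at which there is a witness, and take $(a,\tau)$ of size $j$ from Lemma A.1.

*Choice of tables.* Let $D_k(\tau\|b)\le D(\tau\|b)$ be the divergence after discretization at level $k$. For each $b$, it converges to $D(\tau\|b)$ as $k\to\infty$. By (P2), the convergence is uniform in $b$. We can therefore fix $k$ such that
$$v:=\sup_b\{|b|-cD_k(\tau\|b)\}<2s_a(\tau).$$
Choose tables $t$ with totals $n_1\sim\lambda c\log d$ and $m_1\sim(1-\lambda)c\log d$, whose relative frequencies converge to the discretized $\tau$ and vanish on $\mu^{\otimes j}$-null cells. Enough training observations are available for large $d$. By the method of types (Cover and Thomas, 2006, Chapter 11) and (P1), samples from $F_b$ and $G_b$ produce $t$ with probability
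$$d^{-cD_k(\tau\|b)+o(1)},\quad\text{uniformly in }b. \tag{5}$$

*Means.* Let $\mathbf X,\mathbf X',\mathbf Y,\mathbf Y'$ be distinct test observations. Write
$$\mathrm{MMD}^2(P,Q)=\iint\kappa\,d(P-Q)\,d(P-Q).$$
The Gaussian kernel has a positive Fourier transform, so this quantity is positive unless $P=Q$. The factors in each term of $\rho_t$ use different observations. Hence
$$
e_d:=2\mathbb E\rho_t(\mathbf X,\mathbf Y)-\mathbb E\rho_t(\mathbf X,\mathbf X')-\mathbb E\rho_t(\mathbf Y,\mathbf Y')
=r^j\sum_{\mathbf q}\mathbb Ew_t(\mathbf q)\prod_B\mathbb EH_B(\mathbf q)\,\mathrm{MMD}^2(F_{\mathbf q},G_{\mathbf q}),
$$
where $\mathbf q$ now ranges over tuples from $[d]$. Moreover,
$$\mathbb EH_B(\mathbf q)=4\,\mathrm{MMD}^2(F_{\mathbf q},F_{\mathbf q_B}\otimes F_{\mathbf q_{B^c}})+4\,\mathrm{MMD}^2(G_{\mathbf q},G_{\mathbf q_B}\otimes G_{\mathbf q_{B^c}}).$$
So all terms in $e_d$ are nonnegative. For the $d-O(1)$ translates of $a$, the factors other than $\mathbb Ew_t$ are positive constants, by Lemma A.1. By (5), $e_d\ge d^{s_a(\tau)-o(1)}$.

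*Variances.* Write any of the three dissimilarities as $\sum_{\mathbf q}U_{\mathbf q}$, where $U_{\mathbf q}$ includes the indicator that $\mathbf q$ is recorded. Then $|U_{\mathbf q}|\le Cw_t(\mathbf q)$. Given $\mathbf q$ and $\mathbf q'$, join two of their sites if they are within distance $\log^2d$, and consider the connected components. Only $O(\log d)$ observations are involved. By (M), the data on different components are therefore independent up to a total variation error smaller than every power of $1/d$.

Suppose that some component meets only one tuple, say $\mathbf q$. If it contains all of $\mathbf q$, then $U_{\mathbf q}$ and $U_{\mathbf q'}$ are independent up to this error. Otherwise it equals $\mathbf q_B$ for a proper subset $B$. Since $\Delta(\mathbf q_B)$ has mean zero, both $\mathbb EH_B(\mathbf q)$ and $\mathbb E\{H_B(\mathbf q)H_B(\mathbf q')\}$ are then smaller than every power of $1/d$. These are factors of $\mathbb EU_{\mathbf q}$ and $\mathbb E(U_{\mathbf q}U_{\mathbf q'})$, respectively. All such pairs together contribute $o(1)$ to the variance.

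For the remaining pairs, every component meets both tuples. There are at most $d^{l+o(1)}$ such pairs with $l$ components. For each of them, the covariance is at most $C\{\mathbb Ew_t(\mathbf q)+\mathbb Ew_t(\mathbf q')\}$. By (M) and (5), applied to patterns with $l$ clusters, this is at most $d^{v-l+o(1)}$. Each of the three variances is therefore at most $d^{v+o(1)}+o(1)=o(e_d^2)$.

*Conclusion.* For each $d$, the between-sample mean exceeds one of the two within-sample means by at least $e_d/2$. Suppose that it is the first; the other case is symmetric. By Chebyshev's inequality,
$$\mathbb P\{\rho_t(\mathbf Y,\mathbf X)\le\rho_t(\mathbf X',\mathbf X)\}\to0 .$$
Averaged over $i\ne i'$, the first proportion in $V_1$ is at least $1/2$, and the second is $o_P(1)$. Jensen's inequality gives $T^{\rho_t}\ge1/4-o_P(1)$. The cut-off in (1) tends to zero, since $\log|\mathcal T_{j,k}|=O(\log N)$ and $h\asymp\sqrt N$. So the power tends to one.

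If the univariate marginals differ, take $j=k=1$ and empty tables. Then $e_d\asymp rd$, the variances are $O(d)$, and the same conclusion follows. ∎

The next four lemmas prepare for the lower bound.

**Lemma A.2.** *Let $a$ be connected, and let $\mathcal B$ be a finite nonempty set of patterns of the same size. For weights $\theta_b\ge0$ with $\sum_{b\in\mathcal B}\theta_b\le1$, put*
$$
\Xi(\theta)=1-\sum_b\theta_b(|b|-1)+c\lambda\log\int\prod_b\Big(\frac{f_a}{f_b}\Big)^{\theta_b}dF_a+c(1-\lambda)\log\int\prod_b\Big(\frac{g_a}{g_b}\Big)^{\theta_b}dG_a .
$$
*Then $\min_\theta\Xi(\theta)=\max_\tau\min\{s_a(\tau),\,2s_a(\tau)-\max_{b\in\mathcal B}s_b(\tau)\}$.*

**Proof.** The Gibbs variational principle gives
$$\Xi(\theta)=\max_\tau\Big[s_a(\tau)+\sum_b\theta_b\{s_a(\tau)-s_b(\tau)\}\Big].$$
This proves the inequality $\ge$. The maximum is attained at the pair $\tau^\theta$ obtained by tilting $F_a$ and $G_a$ with the two integrands above. Differentiation gives $\partial_b\Xi(\theta)=s_a(\tau^\theta)-s_b(\tau^\theta)$. At a minimizer $\theta$, first-order optimality gives $\sum_b\theta_b\partial_b\Xi=\min\{0,\min_b\partial_b\Xi\}$. So equality holds at $\tau^\theta$. ∎

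**Lemma A.3.** *Let $0<c<c^*$ and $j\ge3$. There is $\delta>0$ such that*
$$\min\{s_a(\tau),2s_a(\tau)-\bar s(\tau)\}\le-\delta$$
*for all connected non-neutral patterns $a$ of size $j$ and all $\tau$.*

**Proof.** Suppose not. Then there is a sequence of pairs $(a,\tau)$ along which both quantities are at least $-o(1)$. Let $\eta_a$ be the infimum of $D(a\|b)$ over neutral $b$ with $|b|\ge2$. After passing to a subsequence, one of two cases holds.

*Case 1: $\eta_a\ge\eta>0$.* Fix $c'\in(c,c^*)$ and $u\in(0,1)$ with $uj<(c'-c)\eta$. Put $v=(1-u)c/c'$ and $\tau'=v\tau+(1-v)(F_a,G_a)$. Let primes denote scores computed at $(c',\tau')$. Both $D(\cdot\|a)$ and $2D(\cdot\|a)-D(\cdot\|b)$ are convex, because their difference is linear. Hence $s_a'\ge u+(1-u)s_a$, and
$$2s_a'-s_b'\ge(1-u)(2s_a-s_b)+u(2-|b|)+(c'-c)D(a\|b).$$
For neutral $b$, the right side is at least $u-o(1)$ if $|b|=1$, and at least $(c'-c)\eta-uj-o(1)$ otherwise. We obtain a witness at $c'<c^*$, a contradiction.

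*Case 2: $D(a\|b)\to0$ for some neutral patterns $b$ with $|b|\ge2$.* By Pinsker's inequality and (P1), $\log(f_a/f_b)$ and $\log(g_a/g_b)$ tend to zero boundedly in $\mu^{\otimes j}$-measure. Since $s_a\ge-o(1)$, the divergence $D(\tau\|o)$ is bounded, so the densities of $\tau_1$ and $\tau_2$ are uniformly integrable. It follows that $D(\tau\|b)-D(\tau\|a)\to0$. Therefore
$$-o(1)\le2s_a-s_b\le-cD(\tau\|a)+o(1),$$
and both $D(\tau\|a)$ and $D(\tau\|b)$ tend to zero. Pinsker's inequality, (P1) and (P3) now give
$$D(\tau\|o)=D(b\|o)+o(1)\le(j-2)I+o(1).$$
Thus $2s_a-s_o\le-(j-2)(1-cI)+o(1)$. This is a contradiction, because $cI<1$ by Proposition 3.1(b). ∎

**Lemma A.4.** *For each $\eta>0$, there are $\theta\in(0,1/2]$ and $j_0$ such that, for every finite $A\subset\mathbb Z$ with $|A|\ge j_0$,*
$$\log\int f_A^\theta\,dF_A\le\theta|A|(I_F+\eta),\qquad \log\int g_A^\theta\,dG_A\le\theta|A|(I_G+\eta).$$

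**Proof.** Take $j_0\ge2(\psi_1+1)/\eta$. Divide $A$ into $k\le2|A|/j_0$ consecutive groups $A_i$ of size at most $j_0$, and let $L_i=\log f_{A_i}$. By (M), (P1) and the chain rule,
$$\log f_A\le k\psi_1+\sum_iL_i,\qquad |L_i|\le j_0\psi_1,\qquad \sum_i\mathbb EL_i\le|A|I_F .$$
Choose $\vartheta\in(0,1/2]$ with $\vartheta(j_0\psi_1)^2\le1$, and then $l$ with $\psi(l)\le\vartheta/2$. Put $\theta=\vartheta/l$. Groups whose indices are congruent modulo $l$ are at distance at least $l$. Apply Hölder's inequality over the $l$ residue classes, then (M), then Hoeffding's lemma:
$$
\log\mathbb Ee^{\theta\sum_iL_i}\le\frac1l\sum_i\Big\{\psi(l)+\vartheta\,\mathbb EL_i+\frac{\vartheta^2(j_0\psi_1)^2}2\Big\}\le\theta(|A|I_F+k).
$$
Since $k(\psi_1+1)\le\eta|A|$, the first bound follows. The same constants work for $G$. ∎

We now introduce notation for unordered data. A *labelling* $\sigma$ assigns the law $F$ or $G$ to each of the $N$ independent observations. The *column* $v_q\in\mathbb R^N$ lists their values at site $q$, and it has law $\boldsymbol\mu=\mu^{\otimes N}$. For a pattern $b$, let $\mathbf P_b^\sigma$ be the law of $j$ columns whose rows are independent and have laws $F_b$ or $G_b$, according to $\sigma$. Let $\Lambda_b^\sigma$ be its density with respect to $\boldsymbol\mu^{\otimes j}$. For neutral $b$, these do not depend on $\sigma$. We omit $\sigma$ when it is fixed.

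We identify a measure on tuples of columns with its image on finite multisets of columns. Products of signed measures on multisets denote convolution under union. This product is commutative, and the total variation norm $\|\cdot\|$ is submultiplicative. For a measure $\nu$ on $j$-tuples, define
$$\Gamma(\nu)=\int\prod_{i=1}^j(\delta_{v_i}-\boldsymbol\mu)\,\nu(dv).$$
Then $\|\Gamma(\nu)\|\le2^j\|\nu\|$ and $\Gamma(\nu\otimes\nu')=\Gamma(\nu)\Gamma(\nu')$. For a neutral cluster $B$, put
$$\nu_B=2^{-|B|}\sum_{B'\subset B}\mathbf P_{B'}\otimes\boldsymbol\mu^{\otimes(B\setminus B')}.$$

**Lemma A.5.** *Let $b$ be a neutral pattern of size $j$ with clusters $B_1,\dots,B_k$. For every $\varphi\in L^2(\mathbf P_b)$ and integer $M\ge1$,*
$$\Big\|\Gamma(\varphi\mathbf P_b)\prod_{i=1}^k\nu_{B_i}^M\Big\|\le2^{3j/2}M^{-k/2}\|\varphi\|_{L^2(\mathbf P_b)} .$$

**Proof.** For $E\subset[j]$, let $Q_E$ be the operation that replaces the columns in $E$ by independent draws from $\boldsymbol\mu$. Then $\Gamma(\varphi\mathbf P_b)$ is the image of the signed measure $\sum_E(-1)^{|E|}Q_E(\varphi\mathbf P_b)$ on ordered tuples.

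Put $\nu=\bigotimes_i\nu_{B_i}$, so that $Q_E\mathbf P_b\le2^j\nu$. The density of $Q_E(\varphi\mathbf P_b)$ with respect to $Q_E\mathbf P_b$ is a conditional expectation of $\varphi$. So the signed sum has a density $\omega$ with respect to $\nu$, and $\|\omega\|_{L^2(\nu)}\le2^{3j/2}\|\varphi\|_{L^2(\mathbf P_b)}$. Integrating out any one column cancels the terms in pairs. Hence $\int\omega\,d\nu_{B_i}=0$ for each $i$.

Take independent $W_{i,l}\sim\nu_{B_i}$ for $0\le l\le M$. By symmetry, the measure in the lemma is the image of the signed measure with density
$$(M+1)^{-k}\sum_{l_1,\dots,l_k}\omega(W_{1,l_1},\dots,W_{k,l_k})$$
with respect to their joint law. The summands are orthogonal. So the $L^1$ norm of this density is at most $(M+1)^{-k/2}\|\omega\|_{L^2(\nu)}$. ∎

**Proof of Theorem 4.1.** By adding observations that the test ignores, we may assume that $N/\log d\to c\in(0,c^*)$. All univariate and bivariate marginals then agree, and $cI<1$.

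Let $\mathcal L^\sigma$ be the law of the multiset of recorded columns. We shall prove that
$$\|\mathcal L^\sigma-\mathcal L^{\sigma'}\|\to0 \tag{6}$$
for any two sequences of labellings in which the proportion of $F$'s tends to $\lambda$.

This is enough. Let $\sigma$ be the true labelling, and draw the labels in $\sigma'$ independently, each equal to $F$ with probability $\lambda$. Given the recorded set, the observations under $\sigma'$ are i.i.d. from a common mixture. So the test rejects with probability at most $\alpha$. The theorem then follows from (6) and the law of large numbers.

*Step 1: Constants.* We choose these in the following order.

1. Take $\eta,\zeta>0$ with $c(I+\eta)<1-2\zeta$, and take $\theta,j_0$ from Lemma A.4.
2. Take $J\ge\max\{j_0,4\}$ with $\theta\zeta J\ge c\psi_1+3$.
3. Take $\delta\in(0,1]$ that works in Lemma A.3 for all $3\le j<J$.
4. Take $\varepsilon>0$ with $(J+3)^2\varepsilon<\delta/4$.
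5. Take $\ell\ge k_0$ with $2c\psi(\ell)\le\varepsilon$.

Put
$$\gamma=d^{-\varepsilon},\qquad L=d^{2\varepsilon},\qquad M=\lfloor d^{1-(J+3)\varepsilon}\rfloor .$$
For large $d$, we have $e^{-N\psi(\ell)}\ge\gamma$. Let $\mathcal C$ be the finite set of neutral $\ell$-short clusters of size less than $J$, up to translation. Define
$$R=\prod_{B\in\mathcal C}\nu_B^{JM}.$$
This probability measure does not depend on the labelling. Below, $C$ denotes constants independent of $d$, and $d$ is large.

*Step 2: Non-neutral patterns of size less than $J$.* We claim that, for every such pattern $a$ and either labelling,
$$\|\Gamma(\mathbf P_a)R\|\le Cd^{-1-\delta/4}(d/M)^{J/2}. \tag{7}$$
A non-neutral pattern has a non-neutral cluster, and $\Gamma$ is multiplicative. So we may assume that $a$ is connected, of size $j$ with $3\le j<J$.

Let $\mathcal B$ be the finite set of neutral $\ell$-short patterns of size $j$, up to translation of clusters. Put
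$$\Lambda_*=\max_{b\in\mathcal B}d^{|b|}\Lambda_b,\qquad z=\int\min\{1,d\Lambda_a/\Lambda_*\}\,d\mathbf P_a .$$
Here $d\Lambda_a$ means the dimension $d$ times $\Lambda_a$. By (P2), $\max_{b\in\mathcal B}s_b\ge\bar s-cJ\psi(\ell)\ge\bar s-\delta/4$. Lemmas A.2 and A.3 therefore give weights $(\theta_b)$ with $\Xi\le-3\delta/4$.

Bound the integrand in $z$ by $\prod_b(d^{1-|b|}\Lambda_a/\Lambda_b)^{\theta_b}$, and use the independence of the rows. This gives
$$z\le d^{\,\Xi-1+o(1)}\le d^{-1-\delta/2}.$$
The $o(1)$ term is uniform in $a$, by (P1).

Now partition the space of $j$-tuples. Let $\Omega_0=\{d\Lambda_a>\Lambda_*\}$, and divide its complement into sets $\Omega_b$ on which $b$ attains the maximum in $\Lambda_*$. We have $\mathbf P_a(\Omega_0)\le z$. The restriction of $\mathbf P_a$ to $\Omega_b$ equals $\varphi_b\mathbf P_b$, where $\varphi_b=\mathbb 1_{\Omega_b}\Lambda_a/\Lambda_b$, and
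$$\int\varphi_b^2\,d\mathbf P_b=\int_{\Omega_b}\frac{\Lambda_a}{\Lambda_b}\,d\mathbf P_a\le d^{|b|-1}z .$$
For each $b$, the measure $R$ contains the factors required by Lemma A.5. Hence
$$\|\Gamma(\mathbf P_a)R\|\le2^jz+C\sum_{b\in\mathcal B}(d/M)^{|b|/2}(z/d)^{1/2},$$
which proves (7).

*Step 3: Cutting the sequence.* Divide $[d]$ into alternating windows of length $W=2J\ell$ and gaps of length $\ell$. Begin and end with a window, adjusting the length of the last one. Call a gap *empty* if none of its sites is recorded.

Let $\mathbf K$ be the product of the $N$ hidden kernels. Let $\boldsymbol\Pi$ be the kernel that draws a fresh state from the stationary law of $\mathbf K$. By (M), $\mathbf K^{\ell+1}\ge\gamma\boldsymbol\Pi$. We generate the transition across each empty gap as follows. With probability $\gamma$, independently of everything else, declare a *cut* and use $\boldsymbol\Pi$. Otherwise use $(\mathbf K^{\ell+1}-\gamma\boldsymbol\Pi)/(1-\gamma)$.

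Condition on the cuts and on which gap sites are recorded. Their joint law does not depend on the labelling. We do not condition on which window sites are recorded. The segments into which the cuts divide the sequence are then independent, and each starts from the stationary law.

Each gap is a cut with probability $(1-r)^\ell\gamma=d^{-\varepsilon-o(1)}$, independently of the others. So, with probability tending to one, all segments have length at most $L$, and at least $d^{1-2\varepsilon-o(1)}$ segments consist of a single window of length $W$. We work on this event.

*Step 4: Changing the labelling one segment at a time.* Let $\Phi^\sigma$ be the law of the multiset recorded in a single-window segment. Take $B\in\mathcal C$ and $B'\subset B$. With probability at least $\{r(1-r)\}^W=d^{-o(1)}$, the recorded sites of the window consist of a translate of $B'$, followed by $|B\setminus B'|$ sites at successive distances $\ell$. By (M),
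$$\Phi^\sigma\ge d^{-J\varepsilon-o(1)}\sum_{B\in\mathcal C}\nu_B .$$
The same bound holds for $\sigma'$.

Thus, under either labelling, the law of such a window is a mixture that gives weight $d^{-J\varepsilon-o(1)}$ to each $\nu_B$. Remove any one segment. Among the remaining windows, the expected number of draws from each $\nu_B$ is at least $d^{1-(J+2)\varepsilon-o(1)}$, which is much larger than $JM$. By the Chernoff bound, the law of the union of the remaining segments is within $o(1/d)$ of $RR'$ for some probability measure $R'$. This holds whichever of the two labellings is used in each segment.

Let $S$ be a possible segment with $k$ empty gaps in its interior. Given the recorded gap sites, $S$ is a segment with probability at most $(1-\gamma)^k$. Multiplying its conditional law by $(1-\gamma)^k$ gives a subprobability measure $\mathbf Q_S^\sigma$. This is the measure obtained by using $\mathbf K^{\ell+1}-\gamma\boldsymbol\Pi$ across each of these gaps.

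Now change $\sigma$ to $\sigma'$ one segment at a time, and average over the cuts. There are at most $dL$ intervals of length at most $L$, so
$$\|\mathcal L^\sigma-\mathcal L^{\sigma'}\|\le o(1)+dL\max\|(\mathbf Q_S^\sigma-\mathbf Q_S^{\sigma'})R\|. \tag{8}$$
By convexity of the norm, we may also fix the set of recorded sites in $S$. The maximum is then over all such intervals and all such sets.

*Step 5: Expansion within a segment.* Write $\delta_{v_q}=\boldsymbol\mu+(\delta_{v_q}-\boldsymbol\mu)$ at each recorded site of $S$, and expand the product. Group the subsets of size at least $J$ by their first $J$ elements. This gives
$$
\prod_q\delta_{v_q}=\sum_{|A|<J}\boldsymbol\mu^{k_A}\prod_{q\in A}(\delta_{v_q}-\boldsymbol\mu)+\sum_{|A|=J}\boldsymbol\mu^{k_A}\prod_{q\in A}(\delta_{v_q}-\boldsymbol\mu)\prod_{q>\max A}\delta_{v_q}, \tag{9}
$$
where $k_A$ counts the recorded sites that do not otherwise appear in the term. There are at most $CL^J$ terms. We integrate each against $\mathbf Q_S^\sigma-\mathbf Q_S^{\sigma'}$ and multiply by $R$.

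First let $|A|<J$. Suppose that two consecutive sites $q<q'$ of $A$ have $l$ empty gaps between them. Since $\mathbf K\boldsymbol\Pi=\boldsymbol\Pi\mathbf K=\boldsymbol\Pi^2=\boldsymbol\Pi$, the transition from $q$ to $q'$ under $\mathbf Q_S^\sigma$ is
$$\mathbf K^{q'-q}-\{1-(1-\gamma)^l\}\boldsymbol\Pi .$$
Each empty gap before or after $A$ contributes a factor $1-\gamma$. So the marginal of $\mathbf Q_S^\sigma$ on $A$ is a linear combination of at most $2^J$ measures $\mathbf P_a^\sigma$. The coefficients lie in $[-1,1]$ and do not depend on $\sigma$. The neutral patterns cancel between the two labellings, as does the term $A=\varnothing$. The other patterns are bounded by (7).

Now let $|A|=J$. We treat each labelling separately. The measure $\mathbf Q_S^\sigma$ is dominated by the stationary law. By (M), its marginal on $A$ and the later recorded sites is at most $e^{N\psi_1}\mathbf P_A\otimes\mathbf P_{\mathrm{later}}$. After fixing the later columns, it is enough to bound $\|\Gamma(\varphi\boldsymbol\mu^{\otimes J})R\|$ for $0\le\varphi\le e^{N\psi_1}\Lambda_A$.

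Lemma A.4 and Markov's inequality give
$$\mathbf P_A\big(\Lambda_A>d^{(1-\zeta)J}\big)\le d^{-\theta\zeta J}.$$
On the complementary event, the integral of $\varphi^2$ with respect to $\boldsymbol\mu^{\otimes J}$ is at most $e^{2N\psi_1}d^{(1-\zeta)J}$. Applying Lemma A.5 with $b=o$ to that part, we obtain
$$
\|\Gamma(\varphi\boldsymbol\mu^{\otimes J})R\|\le Ce^{N\psi_1}\big\{d^{-\theta\zeta J}+d^{-\zeta J/2}(d/M)^{J/2}\big\}\le Cd^{-2}(d/M)^{J/2}.
$$
The last inequality uses $\theta\le1/2$ and the choice of $J$.

Every term of (9) is thus bounded by a constant times the right side of (7). Substituting in (8),
$$
\|\mathcal L^\sigma-\mathcal L^{\sigma'}\|\le o(1)+CL^{J+1}(d/M)^{J/2}d^{-\delta/4}\le o(1)+Cd^{(J+3)^2\varepsilon-\delta/4}\to0 .
$$
This proves (6). ∎

**Proof of Proposition 5.1.** Every neutral pattern has $F_b=G_b=\mu^{\otimes j}$, so $\bar s=s_o$. By Lemma A.2, a non-neutral set $A$ gives a witness at $c$ exactly when
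$$1-(|A|-1)\theta+c(1-\lambda)\log\int g_A^{1+\theta}\,d\mu^{\otimes|A|}>0\qquad\text{for all }\theta\in[0,1].$$
The logarithm is positive for $\theta>0$. Solving for $c$ and taking the infimum over $A$ gives the formula. ∎

**Proof of (4).** Under $G$, two consecutive coordinates are independent and uniform. For $q\ge1$, $Y^{(q)}$ equals, modulo one, a positive integer multiple of $Y^{(1)}$ plus a function of $Y^{(0)},\xi_2,\dots,\xi_q$. So it is independent of $Y^{(0)}$, and every non-neutral set $A$ has size $j\ge3$.

Given any set of earlier coordinates, the conditional density of a coordinate is a mixture of translates of $u$. Integrating out the last $j-2$ coordinates of $A$ in turn, Jensen's inequality gives
$$\int g_A^{1+\theta}\le\Big(\int u^{1+\theta}\Big)^{j-2},$$
with equality for three consecutive sites. For $\theta\in[1/2,1]$, we also have $\{(j-1)\theta-1\}/(j-2)\ge2\theta-1\ge0$. So three consecutive sites attain the infimum in Proposition 5.1, which gives (4). ∎
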